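# AN ELEMENTARY PROOF OF EXACT RECOVERY IN NON-STATIONARY BLIND DEMODULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the guarantees of Xie, Wakin and Tang for sparse recovery and non-stationary blind demodulation with a Gaussian dictionary. The existing proofs combine a dual certificate with an isometry estimate derived from a matrix Bernstein inequality. We prove the exact recovery theorem with neither. Instead, we bound the measurements from below in a weighted $\ell_1$ norm, using only symmetrization and the moments of a scalar normal variable. The proof is self-contained and removes a factor $\log^2N$ from the sampling complexity. A separate short argument proves the noisy theorem, for all sparse signals at once and with an error bound independent of the sparsity.

***Index Terms***— Sparse recovery, blind demodulation, $\ell_{2,1}$ norm minimization, symmetrization

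## 1. INTRODUCTION

### 1.1. Motivation

In self-calibration and related problems, the atoms that make up a sparse signal are multiplied by unknown waveforms before they are observed. Xie, Wakin and Tang [1, 2] allow a different waveform for every atom:

$$\boldsymbol y=\sum_{j=1}^M c_j\mathbf D_j\mathbf A_{:j}\in\mathbf C^N,\qquad \mathbf D_j=\operatorname{diag}(\mathbf B\boldsymbol h_j).\tag{1.1}$$

Here $\mathbf A_{:j}$ is the $j$-th column of a known dictionary $\mathbf A\in\mathbf R^{N\times M}$, the matrix $\mathbf B\in\mathbf C^{N\times K}$ is known, and at most $J$ of the $c_j$ are non-zero. Their main theorem says that, for Gaussian $\mathbf A$ and incoherent $\mathbf B$, a convex program recovers the unknowns once $N$ is of order $KJ$ times logarithmic factors. Our aim is to derive this from first principles.

### 1.2. Contributions and Related Work

The proof in [1, 2] starts from an isometry lemma of Ling and Strohmer [3, Lemma 4.3], which rests on an Orlicz norm version of the matrix Bernstein inequality. It then inverts a random Gram matrix to build a dual certificate, and controls the certificate by a tail inequality for quadratic forms. The noisy case also needs a bound on off-support blocks and a robust duality theorem. Flinth [4] obtains closely related guarantees with fewer logarithms by the same route.

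Our proof of exact recovery uses no singular value estimate, no matrix concentration and no certificate. Its model is Talagrand's embedding theorem for subspaces of $L_1$ [5], in the elementary form given by Cohen and Peng [6, Section 8]: symmetrize, remove the absolute values, and insert a projection. The second step is an easy case of the contraction principle [7], which we prove on the spot. What we add is a weighted norm, adapted to the signal, that makes this scheme yield $\ell_{2,1}$ recovery. The weights come from a geometric series, a device due to Rubio de Francia [8].

For noisy data we take the restricted isometry route of [9, 10], extended to block sparsity in [11]. Such properties have been proved for related block diagonal matrices by chaining [12]. Here a union bound suffices, because the relevant Lipschitz constant does not grow with the sparsity. A single support is handled by Oliveira's form [13] of the Ahlswede–Winter argument [14].

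Section 2 fixes the notation and Section 3 states the theorems. Sections 4 and 5 contain the two proofs, which are independent of each other, and Section 6 concludes.

## 2. PROBLEM FORMULATION

As in [1], assume that $1\le K<N<M$, $1\le J<M$ and $\mathbf B^H\mathbf B=\mathbf I_K$, and that $\mathbf A$ has independent real standard normal entries. Write $\boldsymbol a_n^T$ and $\boldsymbol b_n^H$ for the $n$-th rows of $\mathbf A$ and $\mathbf B$, and set

$$\mu_{max}=\sqrt N\max_{n,k}|\mathbf B_{nk}|\ge1,\qquad \beta^2=\mu_{max}^2K/N.$$

The proofs use only two facts about $\mathbf B$:

$$\sum_{n=1}^N\boldsymbol b_n\boldsymbol b_n^H=\mathbf I_K,\qquad \|\boldsymbol b_n\|_2\le\beta.\tag{2.1}$$

With $\mathbf X_0=[c_1\boldsymbol h_1\ \cdots\ c_M\boldsymbol h_M]$, the model (1.1) reads $\boldsymbol y=\mathcal L(\mathbf X_0)$, where $\mathcal L(\mathbf X)_n=\boldsymbol b_n^H\mathbf X\boldsymbol a_n$. Let $\|\mathbf X\|_{2,1}$ be the sum of the Euclidean norms of the columns of $\mathbf X$. The programs for exact and noisy data are

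$$\underset{\mathbf X\in\mathbf C^{K\times M}}{\text{minimize}}\ \|\mathbf X\|_{2,1}\quad\text{subject to }\ \boldsymbol y=\mathcal L(\mathbf X),\tag{2.2}$$

$$\underset{\mathbf X\in\mathbf C^{K\times M}}{\text{minimize}}\ \|\mathbf X\|_{2,1}\quad\text{subject to }\ \|\boldsymbol y-\mathcal L(\mathbf X)\|_2\le\eta.\tag{2.3}$$

Under the normalization $c_j\ge0$, $\|\boldsymbol h_j\|_2=1$ of [1, 2], the matrix $\mathbf X_0$ determines every $c_j$, and every $\mathbf D_j$ with $c_j\neq0$.

Throughout, $T$ is a set of $J$ indices containing those of the non-zero columns of $\mathbf X_0$. A subscript $T$ on a matrix or vector sets the columns or entries outside $T$ to zero. We write $\langle\mathbf X,\mathbf Y\rangle=\operatorname{Tr}(\mathbf Y^H\mathbf X)$, and $\|Z\|_{L^q}=(\mathbb E|Z|^q)^{1/q}$ for a random variable $Z$.

## 3. MAIN RESULTS

**Theorem 3.1.** *(Noiseless case) Fix $\mathbf X_0$ with at most $J$ non-zero columns, and let $\boldsymbol y=\mathcal L(\mathbf X_0)$. If $q\ge2$ and*

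$$N\ge2^{12}\mu_{max}^2KJq,\tag{3.1}$$

*then $\mathbf X_0$ is the unique solution of (2.2) with probability at least $1-(N+M-J)e^{-q}$.*

**Theorem 3.2.** *(Noisy case) Suppose that*

$$N\ge2^{16}\mu_{max}^2KJ\log(2KM).\tag{3.2}$$

*Then the following holds with probability at least $1-\exp(-N/(40\mu_{max}^2K))$. For every $\mathbf X_0$ with at most $J$ non-zero columns, every $\eta\ge0$ and every $\boldsymbol y$ with $\|\boldsymbol y-\mathcal L(\mathbf X_0)\|_2\le\eta$, each solution $\hat{\mathbf X}$ of (2.3) satisfies*

$$\|\hat{\mathbf X}-\mathbf X_0\|_F\le8\eta.\tag{3.3}$$

These statements contain Theorems 3.1 and 3.2 of [1], which allow failure probability $O(N^{-\alpha+1})$ for $\alpha>1$. To check this, put $\Lambda=\log(M-J)+\log N$, and note that $\log^2N>3/8$ because $N\ge2$.

The noiseless hypothesis in [1] is

$$N/\log^2N\ge C_\alpha\mu_{max}^2KJ\Lambda.$$

With $C_\alpha=2^{15}\alpha$, it implies (3.1) for $q=3\alpha\Lambda>2$. Since $N+M-J\le N^2(M-J)\le e^{2\Lambda}$, the failure probability is at most $e^{-\alpha\Lambda}\le N^{-\alpha}$.

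The noisy hypothesis in [1] is

$$N/\log^2N\ge C_\alpha\mu_{max}^2KJ\big(C\log(C\mu_{max}\sqrt{KJ})+1\big)\big(\Lambda+\log(MK)\big).$$

With $C\ge1$ and $C_\alpha=2^{18}\alpha$, it implies $N\ge2^{16}\alpha\mu_{max}^2KJ\log(NKM)$. Hence (3.2) holds, and the failure probability is again at most $N^{-\alpha}$. The bound $(C_1+C_2\sqrt J)\eta$ of [1] follows from (3.3) with $C_1=8$ and any $C_2\ge0$.

## 4. PROOF OF THEOREM 3.1

Let $\mathbf S$ be obtained from $\mathbf X_0$ by scaling each non-zero column to unit norm. We will show that $|\langle\mathbf V_T,\mathbf S\rangle|<\|\mathbf V_{T^C}\|_{2,1}$ for every non-zero $\mathbf V$ in the null space of $\mathcal L$. To do so, we compare a weighted sum of absolute values of the measurements with its mean.

### 4.1. Choosing the Weights

Let $P_{nm}=\boldsymbol b_n^H\boldsymbol b_m$ be the entries of the projection $\mathbf B\mathbf B^H$. By (2.1),

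$$\boldsymbol b_n^H=\sum_mP_{nm}\boldsymbol b_m^H,\qquad\sum_m|P_{nm}|^2=\|\boldsymbol b_n\|_2^2\le\beta^2.\tag{4.1}$$

The weights must dominate the row norms of $\mathbf{BS}$ and remain under control when this projection mixes the rows.

**Lemma 4.1.** *There are deterministic numbers $u_1,\dots,u_N>0$ such that, for all $m$,*

$$\text{(a)}\ \ \|\boldsymbol b_m^H\mathbf S\|_2\le u_m,\qquad\text{(b)}\ \ \sum_n|P_{nm}|^2u_n^2\le2\beta^2u_m^2,\qquad\text{(c)}\ \ \sum_nu_n^2\le4J.$$

*Proof.* Set $p_m=\|\boldsymbol b_m^H\mathbf S\|_2^2+1/N$, so that $\|\boldsymbol p\|_1=\|\mathbf S\|_F^2+1\le2J$. By (4.1), the non-negative matrix with entries $\mathbf Q_{mn}=|P_{nm}|^2/(2\beta^2)$ has column sums at most $1/2$. Hence $\boldsymbol w=\sum_{k\ge0}\mathbf Q^k\boldsymbol p$ converges and $\|\boldsymbol w\|_1\le4J$. Since $\boldsymbol w=\boldsymbol p+\mathbf Q\boldsymbol w$, we have $\boldsymbol w\ge\boldsymbol p$ and $\boldsymbol w\ge\mathbf Q\boldsymbol w$ entrywise. Take $u_m=\sqrt{w_m}$. □

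For $\mathbf V=[\boldsymbol v_1\ \cdots\ \boldsymbol v_M]\in\mathbf C^{K\times M}$, define

$$\nu(\mathbf V)=\sum_nu_n\|\boldsymbol b_n^H\mathbf V_T\|_2,\qquad\rho(\mathbf V)=\nu(\mathbf V)+\|\mathbf V_{T^C}\|_{2,1}.$$

Then $\rho$ is a norm. By (a) and the Cauchy–Schwarz inequality in each row,

$$|\langle\mathbf V_T,\mathbf S\rangle|=|\langle\mathbf B\mathbf V_T,\mathbf B\mathbf S\rangle|\le\nu(\mathbf V).\tag{4.2}$$

### 4.2. Bounding the Deviation

Let $\xi_n(\mathbf V)=u_n\operatorname{Re}(\boldsymbol b_n^H\mathbf V\boldsymbol a_n)$. For fixed $\mathbf V$ this is a centered normal variable, and its absolute value has mean

$$\kappa_n(\mathbf V)=\sqrt{2/\pi}\;u_n\|\operatorname{Re}(\boldsymbol b_n^H\mathbf V)\|_2.$$

Define

$$Z=\sup_{\rho(\mathbf V)\le1}\ \sum_n\big(\kappa_n(\mathbf V)-|\xi_n(\mathbf V)|\big).\tag{4.3}$$

**Lemma 4.2.** *For $q\ge2$, we have $\mathbb EZ^q\le(N+M-J)\big(4\beta\sqrt{qJ}\big)^q$.*

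*Proof.* All suprema below are over $\rho(\mathbf V)\le1$. They are non-negative because $\mathbf V=\mathbf 0$ is allowed.

*Step 1: symmetrize.* Let $\xi_n'$ be defined from an independent copy of $\mathbf A$, and let $\varepsilon_n$ be independent uniform signs. Exchanging the $n$-th rows of the two copies preserves their joint law and changes the sign of $|\xi'_n|-|\xi_n|$. So Jensen's inequality and the triangle inequality give

$$\|Z\|_{L^q}\le\Big\|\sup\sum_n\varepsilon_n\big(|\xi_n'|-|\xi_n|\big)\Big\|_{L^q}\le2\Big\|\sup\sum_n\varepsilon_n|\xi_n|\Big\|_{L^q}.$$

*Step 2: remove the absolute values.* For bounded real functions $\varphi,\psi$ of $\mathbf V$, put $U_\pm=\sup(\varphi\pm\psi)$. Then

$$\sup(\varphi+|\psi|)=\max(U_+,U_-),\qquad\sup(\varphi-|\psi|)\le\min(U_+,U_-).$$

Condition on everything except $\varepsilon_n$, take $\psi=\xi_n$, and let $\varphi$ be the sum of the other terms. The two relations show that replacing $\varepsilon_n|\xi_n|$ by $\varepsilon_n\xi_n$ cannot decrease the $q$-th moment of the supremum. Do this for $n=1,\dots,N$ in turn. Since $(\varepsilon_n\boldsymbol a_n)_n$ has the same law as $(\boldsymbol a_n)_n$, we obtain

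$$\|Z\|_{L^q}\le2\Big\|\sup\sum_n\xi_n\Big\|_{L^q}.\tag{4.4}$$

*Step 3: insert the projection.* Applying the first identity of (4.1) to the part $\mathbf V_T$ gives

$$\sum_nu_n\boldsymbol b_n^H\mathbf V\boldsymbol a_n=\sum_{m=1}^Nu_m\boldsymbol b_m^H\mathbf V_T\,\boldsymbol g_m+\sum_{j\notin T}\boldsymbol f_j^H\boldsymbol v_j,$$

where

$$\boldsymbol g_m=\frac1{u_m}\sum_nu_nP_{nm}(\boldsymbol a_n)_T,\qquad\boldsymbol f_j=\sum_nu_n\mathbf A_{nj}\boldsymbol b_n.$$

By the definition of $\rho$, the supremum in (4.4) is therefore at most the largest Euclidean norm $R$ among these $N+M-J$ centered Gaussian vectors. Properties (b) and (c) give

$$\mathbb E\|\boldsymbol g_m\|_2^2=\frac J{u_m^2}\sum_nu_n^2|P_{nm}|^2\le2J\beta^2,\qquad\mathbb E\|\boldsymbol f_j\|_2^2=\sum_nu_n^2\|\boldsymbol b_n\|_2^2\le4J\beta^2.$$

Let $\gamma_1,\gamma_2,\dots$ be the real and imaginary parts of the entries of any one of these vectors. Each is centered normal, so $\|\gamma_i\|_{L^q}^2\le q\,\mathbb E\gamma_i^2$. The triangle inequality in $L^{q/2}$ yields

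$$\Big\|\sum_i\gamma_i^2\Big\|_{L^{q/2}}\le q\sum_i\mathbb E\gamma_i^2\le4qJ\beta^2.$$

Bounding a maximum by a sum, we get $\mathbb ER^q\le(N+M-J)(2\beta\sqrt{qJ})^q$. Now apply (4.4). □

### 4.3. Completing the Proof

Condition (3.1) says that $4\beta\sqrt{qJ}\le1/16$. By Lemma 4.2 and Markov's inequality,

$$\mathbb P(Z>3/16)\le(N+M-J)3^{-q}\le(N+M-J)e^{-q}.$$

Assume $Z\le3/16$, and let $\mathbf V\ne\mathbf 0$ satisfy $\mathcal L(\mathbf V)=\mathbf 0$. Then $\xi_n(\mathbf V)=\xi_n(\mathrm i\mathbf V)=0$ for all $n$. Using $\|\boldsymbol x_T\|_2\le\|\operatorname{Re}\boldsymbol x\|_2+\|\operatorname{Im}\boldsymbol x\|_2$, followed by (4.3) and homogeneity, we find

$$\sqrt{2/\pi}\;\nu(\mathbf V)\le\sum_n\big(\kappa_n(\mathbf V)+\kappa_n(\mathrm i\mathbf V)\big)\le2Z\rho(\mathbf V)\le\tfrac38\rho(\mathbf V).$$

Since $\sqrt{2/\pi}>3/4$, it follows that $\nu(\mathbf V)<\rho(\mathbf V)/2$, that is, $\nu(\mathbf V)<\|\mathbf V_{T^C}\|_{2,1}$. The columns of $\mathbf S$ have norm at most one, so (4.2) gives

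$$\begin{aligned}\|\mathbf X_0+\mathbf V\|_{2,1}&\ge\operatorname{Re}\langle\mathbf X_0+\mathbf V_T,\mathbf S\rangle+\|\mathbf V_{T^C}\|_{2,1}\\&\ge\|\mathbf X_0\|_{2,1}-\nu(\mathbf V)+\|\mathbf V_{T^C}\|_{2,1}>\|\mathbf X_0\|_{2,1}.\end{aligned}$$

Thus $\mathbf X_0$ is the unique solution of (2.2). □

## 5. PROOF OF THEOREM 3.2

This section uses two classical inequalities.

* **Golden–Thompson** (see [13, eq. (3)]). For Hermitian matrices $\mathbf U,\mathbf Y$ of the same size, $\operatorname{Tr}e^{\mathbf U+\mathbf Y}\le\operatorname{Tr}(e^{\mathbf U}e^{\mathbf Y})$.
* **Gaussian concentration** [15, Theorem 5.6]. If $F$ is a function of a real standard Gaussian vector that is $\beta$-Lipschitz for the Euclidean norm, then $\mathbb P(F\ge\mathbb EF+t)\le e^{-t^2/(2\beta^2)}$ for all $t>0$.

For a non-empty set $\Omega$ of column indices, let

$$\delta_\Omega=\max\Big\{\big|\|\mathcal L(\mathbf V)\|_2-1\big|\ :\ \mathbf V=\mathbf V_\Omega,\ \|\mathbf V\|_F=1\Big\}.$$

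### 5.1. A Single Support

**Lemma 5.1.** *If $|\Omega|=r$, then $\mathbb E\delta_\Omega\le\frac18+32r\beta^2\log(2KM)$.*

*Proof.* Let $\boldsymbol z_n\in\mathbf R^r$ consist of the entries of $\boldsymbol a_n$ in $\Omega$. On matrices supported in $\Omega$, the operator $\mathcal L$ has rows $(\boldsymbol z_n\otimes\boldsymbol b_n)^H$. By (2.1), its Gram matrix is $\mathbf I+\mathbf W$, where

$$\mathbf W=\sum_n\mathbf W_n,\qquad\mathbf W_n=(\boldsymbol z_n\boldsymbol z_n^T-\mathbf I_r)\otimes\boldsymbol b_n\boldsymbol b_n^H.$$

As $|x-1|\le|x^2-1|$ for $x\ge0$, the number $\delta_\Omega$ is at most the spectral norm $\|\mathbf W\|$.

For $k\ge1$, rotation invariance gives $\mathbb E(\boldsymbol z_n\boldsymbol z_n^T)^k=r^{-1}\mathbb E\|\boldsymbol z_n\|_2^{2k}\,\mathbf I_r$, and

$$\mathbb E\|\boldsymbol z_n\|_2^{2k}=r(r+2)\cdots(r+2k-2)\le\tfrac12(2r)^kk!.$$

Summing the exponential series, we obtain for real $t$ with $|t|\le1/(32r)$

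$$\mathbb Ee^{t\boldsymbol z_n\boldsymbol z_n^T}\preceq(1+t+4rt^2)\mathbf I_r\preceq e^{t+|t|/8}\mathbf I_r.\tag{5.1}$$

Let $\theta=1/(32r\beta^2)$. Fix a sign and set

$$\mathbf Y_n=\pm\theta\mathbf W_n-\tfrac\theta8\,\mathbf I_r\otimes\boldsymbol b_n\boldsymbol b_n^H.$$

On $\mathbf C^r\otimes\boldsymbol b_n$, this matrix acts as $t\boldsymbol z_n\boldsymbol z_n^T-(t+|t|/8)\mathbf I_r$ with $t=\pm\theta\|\boldsymbol b_n\|_2^2$. It vanishes on the orthogonal complement. Hence $\mathbb Ee^{\mathbf Y_n}\preceq\mathbf I$ by (5.1). Golden–Thompson and independence now give

$$\mathbb E\operatorname{Tr}e^{\mathbf Y_1+\dots+\mathbf Y_N}\le\mathbb E\operatorname{Tr}e^{\mathbf Y_1+\dots+\mathbf Y_{N-1}}\le\dots\le Kr.$$

Since $\sum_n\mathbf Y_n=\pm\theta\mathbf W-\frac\theta8\mathbf I$, Jensen's inequality yields

$$e^{\theta\mathbb E\|\mathbf W\|}\le\mathbb E\operatorname{Tr}\big(e^{\theta\mathbf W}+e^{-\theta\mathbf W}\big)\le2Kr\,e^{\theta/8}.$$

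Take logarithms and use $r\le M$. □

### 5.2. All Supports

Put $s=256J$, so that (3.2) reads $256s\beta^2\log(2KM)\le1$. By Lemma 5.1, $\mathbb E\delta_\Omega\le1/4$ whenever $|\Omega|\le s$.

Suppose each $\boldsymbol a_n$ is changed by $\boldsymbol d_n$. For $\|\mathbf V\|_F=1$, the resulting change in $\mathcal L(\mathbf V)$ has squared norm

$$\sum_n|\boldsymbol b_n^H\mathbf V\boldsymbol d_n|^2\le\beta^2\sum_n\|\boldsymbol d_n\|_2^2.$$

So $\delta_\Omega$ is a $\beta$-Lipschitz function of $\mathbf A$, and Gaussian concentration gives $\mathbb P(\delta_\Omega>1/2)\le e^{-1/(32\beta^2)}$ for $|\Omega|\le s$. There are at most $M^s\le e^{1/(256\beta^2)}$ such sets, and $1/32-1/256>1/40$. Thus, with probability at least $1-e^{-1/(40\beta^2)}$, every $\mathbf V$ with at most $s$ non-zero columns satisfies

$$\tfrac12\|\mathbf V\|_F\le\|\mathcal L(\mathbf V)\|_2\le\tfrac32\|\mathbf V\|_F.\tag{5.2}$$

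### 5.3. Bounding the Error

Assume (5.2) and let $\mathbf V=\hat{\mathbf X}-\mathbf X_0$. Both matrices are feasible, so $\|\mathcal L(\mathbf V)\|_2\le2\eta$. Minimality of $\hat{\mathbf X}$ gives $\|\mathbf V_{T^C}\|_{2,1}\le\|\mathbf V_T\|_{2,1}$, and hence $\|\mathbf V\|_{2,1}\le2\sqrt J\|\mathbf V\|_F$.

Sort the columns of $\mathbf V$ by decreasing norm and cut them into consecutive blocks $\Omega_0,\Omega_1,\dots$ of size $s$, the last possibly shorter. For $k\ge1$, each column in $\Omega_k$ has norm at most $\|\mathbf V_{\Omega_{k-1}}\|_{2,1}/s$. Therefore

$$\tau:=\sum_{k\ge1}\|\mathbf V_{\Omega_k}\|_F\le\frac{\|\mathbf V\|_{2,1}}{\sqrt s}\le\frac18\|\mathbf V\|_F.$$

By (5.2) and the triangle inequality, $\frac12\|\mathbf V_{\Omega_0}\|_F\le2\eta+\frac32\tau$. It follows that

$$\|\mathbf V\|_F\le\|\mathbf V_{\Omega_0}\|_F+\tau\le4\eta+4\tau\le4\eta+\tfrac12\|\mathbf V\|_F,$$

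which gives (3.3). □

## 6. CONCLUSION

Exact recovery in non-stationary blind demodulation follows from a geometric series, symmetrization and scalar Gaussian moments. The noisy guarantee follows from one expectation bound and a union bound, and at $\eta=0$ it also makes exact recovery uniform over all signals. Both sampling conditions have a single logarithmic factor. The constants have not been optimized, and the random Fourier dictionary studied in [2] is not treated here.
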